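\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\calA}{\mathcal A}
\newcommand{\calI}{\mathcal I}
\newcommand{\calR}{\mathcal R}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
{\Large\bf The Smallest Conditional Variance for Model-Free\\[4pt] Feature Screening with Exposure Variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Conditional screening ranks $p$ predictors by their dependence on a response given exposure variables. The guarantees stated by Zhou, Liu, Hao and Zhu (2018) place no lower bound on the conditional variance of a predictor. We show that no procedure can do without such a bound, and we find the weakest one up to constants. Suppose that $q$ exposures have a density bounded above and below on a cube, and that the relevant conditional moments have smoothness $m\ge2$. Suppose also that each predictor has a sub-Gaussian residual on its own scale, which is at least $\sigma$. For a small fixed signal, with $p\ge n$, $\log p=o(n)$ and at most $\sqrt p$ predictors conditionally dependent on the response, the critical order of $\sigma$ is
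\[
\frac{\log p}{n^{m+1}\log^{m-1}(n/\log p)}
\]
for one exposure. It is $(\log p/n^{m+1})^{1/q}$ for two or three exposures. We determine it for every $q$, and it changes form at $q=4$. For bounded standardized residuals we also obtain the threshold for a range of vanishing signals that contains the range of Zhou et al. The threshold is attained by a statistic built from close pairs of observations. In contrast, their procedure can rank the only active predictor last already at $\sigma=n^{-1/2}$.

\medskip
\noindent{\bf KEY WORDS:} conditional screening; conditional variance; minimax lower bound; ranking consistency; sure screening property.
\end{abstract}

\section{Introduction}

When predictors vastly outnumber observations, it is common to discard most of them by a marginal score before fitting a model. Fan and Lv (2008) introduced this step for linear models and asked that it retain every active predictor with probability tending to one. Zhu et al.\ (2011) gave a model-free version. For effects that change with an exposure variable $u$, such as age, conditional scores were developed by Liu et al.\ (2014), Fan et al.\ (2014) and Wen et al.\ (2018). Zhou et al.\ (2018) proposed C-SIRS, whose utility $\omega_k$ averages the squared correlation, given $u$, between the predictor $X_k$ and indicators of the response $Y$. They stated its sure screening and ranking consistency properties under smoothness and tail conditions.

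One familiar assumption is absent from their list. Fan et al.\ (2014) require $\var(X_k\mid u)$ to stay above a positive constant. Zhou et al.\ (2018) state no such condition, although their proof divides by this variance. There is a reason to hope that the condition is unnecessary. If $X_k$ is a smooth function of $u$ plus $\sigma$ times a residual, then $\omega_k$ does not depend on $\sigma$. A predictor can follow the exposure almost exactly and still have a large utility. How small may $\sigma$ be before such a predictor can no longer be found?

We answer this question, up to constants, for any fixed number $q$ of exposures. Under the density, smoothness and bounded residual conditions of Section 2.2, small conditional variance reduces the sample size $n$ to an explicit effective size $N$. Utilities of size $\rho$ can be separated from conditionally independent predictors when $\rho^2N$ is a large multiple of $\log p$, and they cannot be when it is a small multiple. This holds for $p\ge n$ and small $\rho$, provided that $\log p=o(n\rho^2)$ and $\log n=o(n\rho^{2q})$. For a fixed signal, screening remains possible when $\sigma$ is far below $n^{-m/q}$, the accuracy with which an $m$-smooth trend can be recovered from $n$ noiseless observations. The threshold contains a logarithmic correction when $q=1$ or $q=4$, and in no other dimension.

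The closest earlier results concern two other problems. Shah and Peters (2020) showed that conditional independence cannot be tested without restrictions, and Neykov et al.\ (2021) found minimax rates when the conditional laws vary smoothly with $u$ in total variation or a related distance. Those classes exclude a predictor that concentrates around a moving mean. In variance estimation, Shen et al.\ (2020) exploited the close pairs in a random design. Aronow and Lopatto (2026) and Dobriban et al.\ (2026) correct the difference across such a pair by a local polynomial. We borrow that contrast for $q\ge2$. For $q=1$ we use divided differences, in the spirit of Gasser et al.\ (1986). In our lower bound the conditional variance is known and is the same for all predictors, so the difficulty is not one of estimating it. The signal is made of the random-sign bumps of Ingster (1987). The main new step is to hide it behind a bounded random trend that gives each observation its own independent noisy channel. To our knowledge, no threshold for the conditional variance has been given before for screening.

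Section 2 introduces the procedure and states the lower and upper bounds. Section 3 works out two examples, one of which concerns C-SIRS itself. Section 4 describes what remains open, and the Appendix contains the proofs.

\section{Conditional Screening with Small Conditional Variances}

\subsection{Some Preliminaries}

We observe $n$ independent copies of $(X_1,\ldots,X_p,Y,u)$, where $u\in[0,1]^q$. The active set $\calA$ indexes the predictors on which the law of $Y$, given all predictors and $u$, depends. Let $H$ be the marginal law of $Y$, and write
\begin{gather*}
\mu_k(u)=E(X_k\mid u),\qquad F(y\mid u)=\Pr(Y\le y\mid u),\\
\kappa_k(u,y)=\cov\{X_k,I(Y\le y)\mid u\},\qquad V(u,y)=F(y\mid u)\{1-F(y\mid u)\}.
\end{gather*}
With the convention $0/0=0$, the utility of Zhou et al.\ (2018) is
\[
\omega_k=\int E\left\{\frac{\kappa_k^2(u,y)}{\var(X_k\mid u)\,V(u,y)}\right\}dH(y).
\]
C-SIRS ranks the predictors by its Nadaraya--Watson plug-in estimate $\widehat\omega_k$.

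Fix an integer smoothness $m\ge2$. Let $\rho\in(0,1]$ be the signal level, and let $\sigma\in(0,1]$ be a lower bound on the conditional standard deviations. Put $\Log x=1+\max(0,\log x)$ and
\[
t=n^{m/q}\sigma,\qquad \eta=(t\rho)^{1/m}.
\]
Define the \emph{effective sample size}
\begin{equation}\label{N}
N=n\min\{1,\eta^q,\Phi\},\qquad
\Phi=\begin{cases}
t\,\Log^{m-1}(\eta/t),&q=1,\\
t^q,&q=2,3,\\
t^4\Log(\eta/t),&q=4,\\
t^4\eta^{q-4},&q\ge5.
\end{cases}
\end{equation}
To interpret it, measure distance in units of $n^{-1/q}$. The covariance $\kappa_k$ can change sign over distance $\eta$, so useful pairs of observations lie within $\eta$ of each other. The unpredictable part of the trend exceeds $\sigma$ across a pair at distance more than $t$. The number $N$ counts useful pairs, discounted for this interference.

We now construct a score $T_k$ in three steps. It uses $m$, $\rho$, $\sigma$ and a small constant $\delta\le4^{-m}$.

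\medskip
\noindent\emph{Weights.} Partition $[0,1]^q$ into cubes $Q$ of side $1/\lceil1/\rho\rceil$. Let $P_n$ be the empirical law of $(u,Y)$ in the first $\lfloor n/4\rfloor$ observations. For $u\in Q$ put
\[
W(u,y)=\rho+|Q|^{-1}\min\big\{P_n(Q\times(-\infty,y]),\ P_n(Q\times(y,\infty))\big\}.
\]

\noindent\emph{Clusters.} Fix a subset of $(0,1)^q$ on which interpolation by polynomials of degree less than $m$ has a unique solution. Surround each of its points by a small cube, and call a choice of one point from each cube a \emph{stencil}. The cubes are taken so small that the Lagrange polynomials of all stencils exist and have uniformly bounded coefficients. Let $\calR$ be the set of lists $z=(z_1,\ldots,z_L)$ of points of $[0,1]^q$ of the following form:
\begin{itemize}
\item the first point satisfies $|z_1|\le\delta\min(1,\eta)$;
\item if $q=1$, it is followed by $z_2,\ldots,z_m$ with $z_{l+1}\ge2z_l$ for $1\le l<m$, and if $q\ge2$, it is followed by a stencil $\mathcal S$;
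\item the list ends with two further stencils $\mathcal S_0$ and $\mathcal S_1$.
\end{itemize}

Partition $[0,1]^q$ into cells $J$ of side $\tau=1/\lfloor(n/4)^{1/q}\rfloor$. Give each cell its own response value $y_J$ from the next $\lfloor n/4\rfloor$ observations. Keep a Poisson$(n/4)$ number of the remaining observations, setting all scores to zero if too few remain. Label those kept independently and uniformly from $\{0,\ldots,L\}$.

For each cell choose a diagonal sign matrix $O_J$ such that $J^+=J+\tau O_J[0,1]^q$ lies in $[0,1]^q$. Call $J$ \emph{usable} if it contains exactly one point $u_0$ of label $0$, if $J^+$ contains exactly one point $u_l=u_0+\tau O_Jz_l$ of each label $l\ge1$, and if $z\in\calR$. Within a usable cell we index observations by their labels.

\medskip
\noindent\emph{Scores.} In a usable cell define a contrast $\Delta_{Jk}=\sum_la_lX_{lk}$ and a bias index $b=b_J$. For $q=1$,
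\[
a_l=\frac{\prod_{j=1}^m(u_0-u_j)}{\prod_{0\le j\le m,\,j\ne l}(u_l-u_j)}\quad(0\le l\le m),\qquad b=z_1\cdots z_m/t.
\]
For $q\ge2$, with $P$ the polynomial that interpolates $X_k$ on $\mathcal S$,
\[
\Delta_{Jk}=X_{0k}-X_{1k}-\{P(u_0)-P(u_1)\},\qquad b=|z_1|/t.
\]
For $i=0,1$, let $e_{Ji}$ be $I(Y_i\le y_J)$ minus the value at $u_i$ of the polynomial that interpolates $I(Y\le y_J)$ on $\mathcal S_i$. Put $s=1$ if $q\le3$, $s=\Log^{1/4}(\eta/t)$ if $q=4$, and $s=\max(1,\eta/t)$ if $q\ge5$. The score is $T_k=U_k/S_k$, where
\begin{equation}\label{score}
U_k=-\sum_{J}\frac{\Delta_{Jk}^2\,e_{J0}\,e_{J1}}{(s+b_J)^4\,W(u_0,y_J)},\qquad
S_k=\sigma^2+s^{-2}\,\mathop{\rm ave}_{J:\,b_J\le s}\Delta_{Jk}^2 .
\end{equation}
The sum and the average run over usable cells, and an empty average is zero. The contrast removes the trend of $X_k$. Multiplying its square by $e_{J0}e_{J1}$ isolates, in expectation, the product $\kappa_k(u_0,y_J)\kappa_k(u_1,y_J)$. The denominator $S_k$ adjusts for the unknown scale of $X_k$.

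\subsection{Theoretical Properties}

Fix $B\ge2$. Let $\mathcal H$ be the class of functions on $[0,1]^q$ whose partial derivatives of orders $0,\ldots,m-1$ are bounded by $B$ and are $B$-Lipschitz. We use the following conditions.
\begin{enumerate}
\item[(D1)] \emph{(The Density)} The density of $u$ lies between $1/B$ and $B$ on $[0,1]^q$.
\item[(D2)] \emph{(The Smoothness)} For all $k$ and $y$, the functions $\mu_k(u)$, $F(y\mid u)$ and $E\{X_kI(Y\le y)\mid u\}$ belong to $\mathcal H$.
\item[(D3)] \emph{(The Residuals)} For each $k$ there is an unknown $\sigma_k\ge\sigma$ such that $\var(X_k\mid u)\ge\sigma_k^2$ and $|X_k-\mu_k(u)|\le B\sigma_k$.
\item[(D3$'$)] \emph{(Sub-Gaussian Residuals)} As (D3), with the last inequality weakened to
\[
E\big[\exp\{(X_k-\mu_k(u))^2/(B\sigma_k)^2\}\mid u\big]\le e.
\]
\end{enumerate}
The constants in the theorems depend only on $m$, $q$ and $B$.

\begin{theo}[Lower Bound]\label{lower}
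There are positive constants $\rho_0$, $n_0$ and $C$ with the following property. Let $n\ge n_0$, $\rho\le\rho_0$, $N<n$ and $1\le d<p$. For every rule $\widehat\calA$, possibly randomized, that retains at most $d$ predictors, there is a distribution satisfying {\rm(D1)--(D3)} with $\calA=\{k\}$, $\omega_k\ge\rho$ and
\[
\Pr(\calA\subseteq\widehat\calA)\le\frac{C\rho^2N+\log2}{\log(p/d)}.
\]
In this distribution $u$ is uniform, every conditional variance $\var(X_j\mid u)$ equals $\sigma^2$, and the inactive predictors are independent of $(X_k,Y)$ given $u$.
\end{theo}

For $q=1$, the distributions in the proof satisfy conditions (C2), (C3) and (C5) of Zhou et al.\ (2018) with constants free of $n$. For fixed $\rho$ they also satisfy (A1)--(A3) of that paper, once the predictors are centered given $u$ as in its proofs; the right side of (A2) is zero. Since $N\to0$ as $\sigma\to0$, Theorems 2 and 3 of that paper need a variance condition, whatever score is used. The marginal variances in the construction are of order one, so marginal standardization does not help.

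Let $\calI$ be the set of $k$ for which $X_k$ and $Y$ are independent given $u$.

\begin{theo}[Sure Screening and Ranking Consistency]\label{upper}
There are positive constants $\delta$ and $K$ with the following property. Suppose that {\rm(D1)--(D3)} hold, $p\ge n\ge2$, and
\begin{equation}\label{cond}
\rho^2N\ge K\log p,\qquad n\rho^{2q}\ge K\log n.
\end{equation}
Then, with probability at least $1-K/n$,
\[
\min_{k:\,\omega_k\ge\rho}T_k>\max_{k\in\calI}T_k .
\]
If $q\le3$, the set $\calI$ may be enlarged to $\{k:\omega_k\le\rho/K\}$. Under {\rm(D3$'$)} in place of {\rm(D3)}, both statements hold with the cutoffs $\rho$ and $\rho/K$ on $\omega_k$ multiplied by $\Log(1/\rho)$.
\end{theo}

If $\min_{k\in\calA}\omega_k\ge\rho$ and $d\ge p-|\calI|$, then on this event the $d$ highest scores include all of $\calA$. If every inactive predictor belongs to $\calI$, the active ones are ranked first. For $q=1$, the second inequality in \eqref{cond} follows from the first.

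The two theorems match. Suppose that $p\ge n$, $d\le\sqrt p$, $\rho\le\rho_0$, $\log p=o(n\rho^2)$ and $\log n=o(n\rho^{2q})$. Then, under (D1)--(D3), the boundary is $\rho^2N\asymp\log p$. The restrictions on $n\rho^2$ and $n\rho^{2q}$ hold throughout the range of Zhou et al.\ (2018), who take $q=1$, $\rho\asymp n^{-\gamma}$ and $\log p=O(n^{1/2-2\gamma-2\theta})$ for a bandwidth $n^{-\theta}$. For a fixed signal we can solve for $\sigma$.

\begin{theo}[The Critical Standard Deviation]\label{critical}
Fix $\rho\le\rho_0$. Let $p\ge n\to\infty$, $\log p=o(n)$ and $1\le d\le\sqrt p$. Consider the distributions satisfying {\rm(D1), (D2)} and {\rm(D3$'$)} for which $\min_{k\in\calA}\omega_k\ge\rho$ and $p-|\calI|\le d$. Define
\[
\sigma^*=\begin{cases}
\log p\big/\{n^{m+1}\log^{m-1}(n/\log p)\},&q=1,\\[2pt]
(\log p/n^{m+1})^{1/q},&q=2,3,\\[2pt]
\big[\log p\big/\{n^{m+1}\log(n/\log p)\}\big]^{1/4},&q=4,\\[2pt]
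n^{-m/q}(\log p/n)^{m/(4m+q-4)},&q\ge5.
\end{cases}
\]
If $\sigma/\sigma^*\to\infty$, some rule retaining $d$ predictors has $\Pr(\calA\subseteq\widehat\calA)\to1$ uniformly over this class. If $\sigma/\sigma^*\to0$, the infimum of this probability over the class tends to zero for every such rule.
\end{theo}

The four cases have different causes. For $q=1$, nested clusters of $m+1$ points contribute equally over many scales. For $q=2,3$, the information comes from pairs so close that the residual dominates the error in the trend. For $q\ge5$, it comes from a much larger number of pairs in which the trend dominates. At $q=4$, all distances between these two contribute equally.

\section{Illustrative Examples}

\noindent{\bf Example 1.} Take one exposure and bounded residuals. Let $\rho=n^{-\gamma}$, $\log p\asymp n^{\alpha}$ and $\sigma=n^{-\beta}$, where $\alpha,\gamma>0$ and $\alpha+2\gamma<1$. By \eqref{N}, the boundary in Theorems \ref{lower} and \ref{upper} is
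\[
\beta^*=m+\min\{1-\alpha-2\gamma,\ m(1-\alpha-2\gamma)-\gamma\}.
\]
Screening succeeds for $\beta<\beta^*$ and is impossible for $\beta>\beta^*$. The first term in the minimum is due to the unknown trend, and the second to oscillation of the signal. With $m=2$ and $\alpha=\gamma=1/20$, for instance, $\beta^*=2.85$.

\medskip
\noindent{\bf Example 2.} We next show that C-SIRS can break down long before the boundary. Let $u$ be uniform on $[0,1]$, and let $Y\in\{0,1\}$ have $\Pr(Y=0\mid u)=(1+2u)/4$. Put $X_k=u+\sigma\varepsilon_k$, where
\[
\varepsilon_1=3\{\Pr(Y=0\mid u)-I(Y=0)\}
\]
and $\varepsilon_2,\ldots,\varepsilon_p$ are independent random signs, independent of $(u,Y)$. Conditions (D1)--(D3) hold with $B=3$. Here $\calA=\{1\}$, $\omega_1=1/2$, and all other utilities vanish.

\begin{prop}\label{csirs}
In Example 2, compute C-SIRS with a continuous, symmetric, compactly supported density kernel and a bandwidth $h\to0$. If $p\ge n$, $\log p=o(nh^3)$ and $\sigma=o(h^2)$, then $\Pr(\widehat\omega_1<\min_{k\ge2}\widehat\omega_k)\to1$.
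\end{prop}

Take $p$ polynomial in $n$ and $h\asymp n^{-\theta}$ with $0<\theta<1/4$, as in Zhou et al.\ (2018). Then C-SIRS ranks the active predictor last at $\sigma=n^{-1/2}$. The score \eqref{score} ranks it first as long as $\sigma/\sigma^*\to\infty$, and $\sigma^*$ is $n^{-(m+1)}$ up to logarithms.

\section{A Brief Discussion}

A lower bound on the conditional variance cannot be removed from the theory of conditional screening. Under our regularity conditions it can be lowered from a constant to the order given by Theorems \ref{lower}--\ref{critical}, and no further. The score \eqref{score} is designed to locate this boundary. It discards many observations, it is tuned to $m$, $\rho$ and $\sigma$, and we make no claim about its performance in small samples.

Three questions remain. For $q\ge4$ we separate active predictors only from conditionally independent ones, and we do not know how much utility the inactive ones may have. For vanishing signals with sub-Gaussian residuals, our bounds differ by a factor $\Log(1/\rho)$ in the signal. Finally, we do not treat signals so weak that $n\rho^2\lesssim\log p$ or $n\rho^{2q}\lesssim\log n$.

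\section*{Appendix: Proof of Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m$, $q$ and $B$, and $\asymp$ means equality up to such constants. Note that $n\tau^q\asymp1$ and $\sigma\asymp t\tau^m$.

\subsection*{Appendix A: Proof of Theorem \ref{lower}}

If $\eta>1$, then $t>1$ and $N=n$. Hence $\eta\le1$ here.

We first define a random trend. Fix a smooth function $\chi$ that equals one on $[-1,1]^q$ and vanishes outside $[-2,2]^q$. Identify polynomials of degree at most $m$ with their coefficient vectors. Put $\tau_j=2^{-j}\tau$. For $j\ge0$, $z\in\tau_j\mathbb Z^q$ and $a\in\{0,\ldots,m\}$, let $Z_{jza}$ be independent random polynomials of degree at most $m$, whose coefficients are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. With $u^{(1)}$ the first coordinate of $u$ and $c_0\le1/4$ a small constant, set
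\begin{equation}\label{trend}
\mu(u)=c_0u^{(1)}+c_0\sum_{j,z,a}2^{-j/2}\,\tau_j^m\,(\chi Z_{jza})\Big(\frac{u-z}{\tau_j}\Big).
\end{equation}
Boundedly many terms of each level $j$ overlap, and $\sum_j2^{-j/2}<\infty$. So all derivatives of $\mu$ of order at most $m$ are bounded by $Cc_0$, for every realization.

Given distinct design points $u_1,\ldots,u_n$ and an index $i$, let $r_1\le\cdots\le r_{m+1}$ be the distances from $u_i$ to its nearest neighbors. Put $D_l=\min(1,r_l/\tau)$. For $q\ge2$, let $\vartheta$ be the angle at $u_i$ between the two nearest neighbors. Define
\[
\Gamma=\frac{G}{D_2\cdots D_m\,D_{m+1}^{1/2}},\qquad
G=\begin{cases}1,&q=1,\\ \min\{1,\ D_2/(D_{m+1}\sin\vartheta)\},&q\ge2.\end{cases}
\]
These quantities depend on $i$. Since $G\ge D_2$, we have $\Gamma\ge1$.

\begin{lemma}\label{cardinal}
There are distinct indices $\alpha(1),\ldots,\alpha(n)$ of the form $(j,z,a)$ and polynomials $w_1,\ldots,w_n$ of degree at most $m$, determined by the design, with the following properties. Adding $w_i$ to $Z_{\alpha(i)}$ in \eqref{trend} raises $\mu(u_i)$ by $\sigma$ and leaves $\mu$ unchanged at all other design points. Moreover $\|w_i\|\le Ct\Gamma/D_1$.
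\end{lemma}

\begin{proof}
Fix $i$, and let $j\ge0$ be the least integer with $r_{m+1}>3\sqrt q\,\tau_j$. Then
\begin{equation}\label{level}
D_l\le D_{m+1}\le C2^{-j},\qquad l\le m+1.
\end{equation}
This is trivial if $j=0$ and follows from minimality otherwise. Choose $z\in\tau_j\mathbb Z^q$ with $\|u_i-z\|_\infty\le\tau_j$. The cube $z+\tau_j[-2,2]^q$ lies within distance $3\sqrt q\,\tau_j$ of $u_i$, so it contains at most $m+1$ design points. At most $m+1$ indices $i$ therefore choose the same $(j,z)$, and we give them different values of $a$.

Use the coordinate $v=(u-z)/\tau_j$. Let $v_0$ represent $u_i$, and let $v_1,\ldots,v_r$ represent its neighbors within distance $3\sqrt q\,\tau_j$, in order of distance. Here $r\le m$. The polynomial
\[
P(v)=\prod_{l=1}^r\frac{\langle v-v_l,v_0-v_l\rangle}{|v_0-v_l|^2}
\]
is such that $\chi P$ equals one at $u_i$ and zero at all other design points. Its $l$th factor has norm at most $C\tau_j/r_l\le C2^{-j}/D_l$. By \eqref{level}, the same bound holds for the missing factors $r<l\le m$, regarded as equal to one. Hence $\|P\|\le C2^{-jm}/(D_1\cdots D_m)$.

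For $q\ge2$ we can gain the factor $G$. If $r<2$, then $D_2\ge2^{-j}\ge cD_{m+1}$, so $G\ge c$ and there is nothing to prove. If $r\ge2$, the distance from $v_0$ to the line through $v_1$ and $v_2$ is at least $r_1\sin\vartheta/(2\tau_j)$. When $\sin\vartheta>0$, we may replace the first two factors by a single affine function that vanishes on this line, equals one at $v_0$, and has norm at most $C2^{-j}/(D_1\sin\vartheta)$. This multiplies the bound on $\|P\|$ by
\[
C2^jD_2/\sin\vartheta\le CD_2/(D_{m+1}\sin\vartheta).
\]
Take the better of the two polynomials.

Finally put $w_i=\sigma2^{j/2}P/(c_0\tau_j^m)$, and use $2^{j/2}\le CD_{m+1}^{-1/2}$.
\end{proof}

\begin{lemma}\label{count}
Let the design be independent and uniform on $[0,1]^q$, and let $h\asymp\eta\tau$. Let $n_i$ be the number of other design points within distance $\sqrt q\,h$ of $u_i$. Then
\[
E\big[n_i\min\{1,(t\Gamma/D_1)^4\}\big]\le CN/n.
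\]
\end{lemma}

\begin{proof}
The expectation is at most $En_i\le C\eta^q\le C$, so it remains to bound it by $C\Phi$. Put $\eta'=\sqrt q\,h/\tau\asymp\eta$. If $\eta\le t$, then $\Phi\ge\eta^q$. If $\eta'\ge1$, then $t\ge\eta^m\ge c$ and $\Phi\ge c$. We may thus assume that $\eta>t$ and $\eta'<1$.

Given $u_i$ and its $m+1$ nearest neighbors, the remaining points are uniform outside a ball around $u_i$. The conditional mean of $n_i$ is therefore at most $(m+1+Cnh^q)I(D_1\le\eta')\le CI(D_1\le\eta')$.

For $r\le m+1$, the offsets of the $r$ nearest neighbors, divided by $\tau$, have joint density at most $(n\tau^q)^r\le C$. Split according to the number of the $D_l$ that are less than one, and pass to polar coordinates. Up to a constant, we may then bound the expectation by an integral over $D_1\le\cdots\le D_{m+1}$, in which each $D_l$ has the measure $\nu$ on $(0,1]$ given by $D^{q-1}dD$ plus a unit mass at one. For $q\ge2$, the angle has the measure $\sin^{q-2}\vartheta\,d\vartheta$. When $D_2=1$ the angle is irrelevant, because $\Gamma=1$.

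Integrating out $D_1$ and using $\Gamma\ge1$ gives
\[
\int_0^{\eta'}\min\{1,(t\Gamma/D)^4\}D^{q-1}dD\le
\begin{cases}C\min(\eta,t\Gamma),&q=1,\\ C\Phi\,\Gamma^q,&q\ge2.\end{cases}
\]
For $q=1$, put $\epsilon=1/\Log(\eta/t)$. Then $\min(\eta,t\Gamma)\le t(\eta/t)^\epsilon\Gamma^{1-\epsilon}\le et\,\Gamma^{1-\epsilon}$. Since $\int D^{-(1-\epsilon)}d\nu\le2/\epsilon$ and $\int D^{-1/2}d\nu=3$, the remaining integral is at most $Ct\epsilon^{-(m-1)}=C\Phi$.

For $q\ge2$, we have
\[
\int_0^\pi G^q\sin^{q-2}\vartheta\,d\vartheta\le C\Big(\frac{D_2}{D_{m+1}}\Big)^{q-1}\le C\prod_{l=2}^m\Big(\frac{D_l}{D_{m+1}}\Big)^{1/(2m)}.
\]
So the integral of $\Gamma^q$ is at most
\[
C\Big\{\int D^{-q+1/(2m)}d\nu\Big\}^{m-1}\int D^{-(q+1)/2}d\nu,
\]
which is finite because $(q+1)/2<q$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{lower}.} There are three steps.

\medskip
\noindent{\bf Step 1.} We construct the distributions. Put $p_0=C_1\rho$ and $\rho_0=1/(4C_1)$. Let $u$ be uniform, and let $Y\in\{0,1\}$ have
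\[
\Pr(Y=0\mid u)=F_0(u)=p_0+c_0(u^{(1)}-1/2)_+^m.
\]
For large $n$ we can choose $h$ between $C_2(\sigma\rho)^{1/m}$ and twice that number so that $1/(2h)$ is an integer. Then $h\asymp\eta\tau$. Partition $[0,1/2]^q$ into cubes $Q$ of side $h$. Let $\phi_Q$ be the rescaling to $Q$ of a fixed nonzero smooth function with values in $[0,1]$ and support in $(0,1)^q$. Put $\psi=\sum_Q\zeta_Q\phi_Q$, where the $\zeta_Q$ are independent random signs.

Draw $\mu_1,\ldots,\mu_p$ independently from \eqref{trend}, and put $X_j=\mu_j(u)+\sigma\varepsilon_j$. Given $(u,Y)$, the $\varepsilon_j$ are independent signs. They are symmetric for $j\ne k$, while
\[
\Pr(\varepsilon_k=\pm1\mid u,Y)=\tfrac12\big[1\pm\psi(u)\{I(Y=0)-p_0\}\big].
\]
Since $F_0=p_0$ on the support of $\psi$, every $\varepsilon_j$ has mean zero and variance one given $u$. Also $\calA=\{k\}$, and
\[
E\{X_kI(Y=0)\mid u\}=\mu_kF_0+\sigma p_0(1-p_0)\psi,\qquad
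\omega_k=\Pr(Y=0)\,p_0(1-p_0)\int\psi^2 .
\]
First choose $c_0$ so that $\mu_j$, $F_0$ and $\mu_jF_0$ satisfy the bounds defining $\mathcal H$ with $B/2$ in place of $B$. Then $\Pr(Y=0)\ge c$, so a large $C_1$ gives $\omega_k\ge\rho$. The derivatives of $\sigma p_0\psi$ up to order $m$ are at most $C\sigma p_0h^{-m}$, so a large $C_2$ gives (D2). Conditions (D1) and (D3) are immediate.

\medskip
\noindent{\bf Step 2.} Let $P_k$ be the law of the sample, averaged over the trends and the signs $\zeta_Q$. Let $P_0$ be the corresponding law with $\psi=0$. We prove that
\begin{equation}\label{KL}
\mathrm{KL}(P_k,P_0)\le C\rho^2N.
\end{equation}
Condition on $(u_i,Y_i)_{i\le n}$, whose law is the same under both. The $p$ columns of predictors are then independent, and only column $k$ has a different law. Write its entries as $\mu(u_i)+\sigma\varepsilon_{ik}$. By Lemma \ref{cardinal}, they are the values of \eqref{trend} at the design points after each $Z_{\alpha(i)}$ is replaced by
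\[
R_i=Z_{\alpha(i)}+\varepsilon_{ik}w_i.
\]
The other polynomials are independent of the $R_i$ and have the same law under both hypotheses. By the data processing inequality, it suffices to bound the divergence between the two laws of $(R_1,\ldots,R_n)$.

Let $g$ be the density of one random polynomial, and put $g_i^\pm=g(\cdot\mp w_i)$. Under $P_0$, the $R_i$ are independent with densities $(g_i^++g_i^-)/2$. The variable
\[
\xi_i=\frac{g_i^+-g_i^-}{g_i^++g_i^-}(R_i)
\]
has mean zero and is bounded by one. Since $\sqrt g$ is Lipschitz with compact support,
\[
\lambda_i:=E_0\xi_i^2\le\min\Big\{1,\int\Big(\sqrt{g_i^+}-\sqrt{g_i^-}\Big)^2\Big\}\le C\min(1,\|w_i\|^2).
\]
For $u_i\in Q$ put $\theta_i=\phi_Q(u_i)\{I(Y_i=0)-p_0\}$. Given the signs, the likelihood ratio is $\prod_Q\prod_{u_i\in Q}(1+\zeta_Q\theta_i\xi_i)$. After averaging over the signs, its second moment under $P_0$ is
\[
\prod_Q\ \sum_{\substack{S\subseteq\{i:\,u_i\in Q\}\\ |S|\text{ even}}}\ \prod_{i\in S}\theta_i^2\lambda_i
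\ \le\ \prod_Q\ \prod_{\substack{i<i'\\ u_i,u_{i'}\in Q}}\big(1+\theta_i^2\theta_{i'}^2\lambda_i\lambda_{i'}\big),
\]
because every even set is a union of disjoint pairs. The conditional divergence is at most the logarithm of this second moment. Given the design, the $\theta_i$ are independent with $E\theta_i^2\le p_0$, and the $\lambda_i$ are fixed. Using $2\lambda_i\lambda_{i'}\le\lambda_i^2+\lambda_{i'}^2$, we obtain
\[
\mathrm{KL}(P_k,P_0)\le p_0^2\sum_{i=1}^nE(n_i\lambda_i^2).
\]
Lemmas \ref{cardinal} and \ref{count} now give \eqref{KL}.

\medskip
\noindent{\bf Step 3.} We finish with Fano's argument. Draw $k$ uniformly from $\{1,\ldots,p\}$. If the sample comes from $P_0$, the event $\{k\in\widehat\calA\}$ has probability at most $d/p$. Let $\beta$ be its probability when the sample comes from $P_k$. Data processing for the indicator of this event gives $\beta\log(p/d)-\log2\le C\rho^2N$. Since $\beta$ is an average over the distributions of Step 1, one of them has success probability at most $\beta$. \hfill$\square$

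\subsection*{Appendix B: Proof of Theorem \ref{upper}}

Put $M=1$ under (D3) and $M=\Log(1/\rho)$ under (D3$'$). We choose $\delta$ small and then $K$ large. Except in Lemma \ref{volume}, the constants $c$ and $C$ depend on neither. By \eqref{cond}, we may assume that $n$ is large and that $\tau\le\delta\rho^2$. Also $n\eta^q\ge N\ge1$, so $\eta/t=\rho\eta^{1-m}\le C\tau^{1-m}$. Since $b\le\eta/t$ and $s\le\max(1,\eta/t)$,
\begin{equation}\label{sb}
\tau^m(s+b)\le C\tau\quad\text{on }\calR.
\end{equation}
Define
\[
N_1=n\int_\calR(s+b)^{-4}dz,\qquad N_2=n\vol\{z\in\calR:b\le s\}.
\]

\begin{lemma}\label{volume}
We have $\min(N_1,N_2)\ge cN$, where $c$ may depend on $\delta$.
\end{lemma}

\begin{proof}
The stencils contribute constant factors to both integrals. Put $R=\eta/t$, and let $R_0$ be a large constant depending on $\delta$.

Suppose first that $R\le R_0$, so that $s+b\le C$. Restrict to $|z_1|\le\min\{t,\delta\min(1,\eta)\}$. If $q=1$, also restrict $z_l$ to $[4^{l-m}/2,\,4^{l-m}]$ for $2\le l\le m$. These lists lie in $\calR$, have $b\le1$, and fill a volume of at least $c\min(1,\eta)^q\ge cN/n$.

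Now let $R>R_0$. Then $\eta^{m-1}=\rho/R<1$. For $q\ge2$,
\[
N_1\asymp nt^q\int_0^{\delta R}\frac{b^{q-1}}{(s+b)^4}\,db,\qquad N_2\asymp nt^q\min(s,\delta R)^q.
\]
Both are at least $cnt^q$ if $q\le3$, at least $cnt^4\Log R$ if $q=4$, and at least $cnt^qR^{q-4}$ if $q\ge5$. In each case this is $cn\Phi$.

For $q=1$, put $a=(\delta R)^{-1/(m-1)}$ and require $z_2\ge a$. Any $z_1\le t/(z_2\cdots z_m)$ then satisfies $z_1\le\delta\eta$. It also satisfies $2z_1\le z_2$, since $(2\delta\eta/a)^{m-1}=2^{m-1}\delta^m\rho\le1$. Integrating over $z_1$, and then over $\log z_2,\ldots,\log z_m$, gives
\[
N_2\ge cnt\,\frac{\{\log(1/a)-(m-2)\log2\}^{m-1}}{(m-1)!}\ge cn\Phi.
\]
Finally, $N_1\ge N_2/16$ because $s=1$.
\end{proof}

\begin{lemma}\label{weights}
With probability at least $1-C/n$, $W(u,y)\asymp V(u,y)+\rho$ for all $u$ and $y$.
\end{lemma}

\begin{proof}
We use the relative deviation inequality for Vapnik--Chervonenkis classes (Boucheron et al., 2005, Theorem 5.1). It implies that, with probability at least $1-C/n$, all axis-parallel boxes $S\subset\mathbb R^{q+1}$ satisfy
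\[
P(S)\le2P_n(S)+C\log n/n,\qquad P_n(S)\le2P(S)+C\log n/n,
\]
where $P$ is the law of $(u,Y)$. By \eqref{cond}, $\log n/(n|Q|)\le C\rho$. By (D1) and the Lipschitz property of $F$, for $u\in Q$,
\[
\rho+P(Q\times(-\infty,y])/|Q|\asymp\rho+F(y\mid u).
\]
The same holds for the upper half-line and $1-F$. Since $\min(F,1-F)\asymp V$, the claim follows.
\end{proof}

Define the regularized utility and the local oscillation by
\begin{gather*}
\widetilde\omega_k=\frac1{\sigma_k^2}\iint\frac{\kappa_k^2}{V+\rho}\,du\,dH,\\
o_k(u,y)=\sup_{|u'-u|\le\delta h}|\kappa_k(u',y)-\kappa_k(u,y)|,\qquad h=\tau\min(1,\eta).
\end{gather*}

\begin{lemma}\label{utility}
We have $\widetilde\omega_k\le C\omega_k$. If $\omega_k\ge M\rho$, then $\widetilde\omega_k\ge cM\rho$. Moreover,
\[
\iint\frac{|\kappa_k|\,o_k}{V+\rho}\,du\,dH\le C\delta\sigma_k^2(\widetilde\omega_k+\rho).
\]
\end{lemma}

\begin{proof}
By (D1) and $\var(X_k\mid u)\asymp\sigma_k^2$, we have $\omega_k\asymp\sigma_k^{-2}\iint\kappa_k^2/V\,du\,dH$. This gives the first claim.

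Up to sign, $\kappa_k$ is the conditional expectation of $X_k-\mu_k(u)$ times the indicator of the less likely of $\{Y\le y\}$ and $\{Y>y\}$. That event has conditional probability at most $2V$. Hence $\kappa_k^2\le C\sigma_k^2V^2$ under (D3). Under (D3$'$), H\"older's inequality with exponent $2\Log(1/V)$ gives $\kappa_k^2\le C\sigma_k^2V^2\Log(1/V)$. In both cases, for $\epsilon<1$, the set $\{V\le\epsilon\rho\}$ contributes at most $C\epsilon\Log(1/\epsilon)M\rho$ to $\omega_k$. Choose the constant $\epsilon$ so that this is at most $M\rho/2$. On the complement, $1/V\le(1+1/\epsilon)/(V+\rho)$. This proves the second claim.

For the last claim, fix $y$. Let $Q_u$ be the cube of side $2h$ centered at $u$, intersected with $[0,1]^q$. By (D2), $\kappa_k(u',y)$ differs from its Taylor polynomial of degree $m-1$ at $u$ by at most $C|u'-u|^m$. On $Q_u$, the Lipschitz constant of this polynomial is at most $C/h$ times its root mean square, by equivalence of norms on polynomials. Therefore
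\[
o_k^2(u,y)\le C\delta^2\Big\{h^{-q}\int_{Q_u}\kappa_k^2(u',y)\,du'+h^{2m}\Big\}.
\]
Since $h\le\rho$, the function $V+\rho$ varies by a bounded factor on $Q_u$. Also $h^m\le C\sigma\rho$. Fubini's theorem yields $\iint o_k^2/(V+\rho)\,du\,dH\le C\delta^2\sigma_k^2(\widetilde\omega_k+\rho)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\noindent\emph{Proof of Theorem \ref{upper}.} Condition on the first part of the sample, and assume the event of Lemma \ref{weights}. We may suppose that the Poisson number of observations is always available, since this changes probabilities by at most $e^{-cn}$. The observations with different labels then form independent Poisson processes, whose intensities in $u$ are of order $n$. This has two consequences.
\begin{itemize}
\item[(i)] On the event that $J$ is usable, $(u_0,z)$ has a subprobability density of exact order $n$ on $J\times\calR$. The value $y_J$ is independent of it, with law $H$. Given these, the observations of the cluster are independent, with the conditional laws at their locations.
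\item[(ii)] Group the cells into $3^q$ classes by their grid coordinates modulo three. Within a class the sets $J^+$ have disjoint interiors, so the contributions of the cells are independent.
\end{itemize}
For (i), note that the void probabilities in $J^+$ are bounded below, and that each offset $z_l$ has intensity of order $n\tau^q\asymp1$. Put
\[
v_k=\sigma^2+\sigma_k^2/s^2\le2\sigma_k^2.
\]

\noindent{\bf Step 1.} We study one usable cell, conditionally on its locations and on $y=y_J$, and drop the subscripts $J$ and $k$ from $\Delta$ and $e_i$. The coefficients of $\Delta$ satisfy
\begin{equation}\label{contrast}
a_0=1,\qquad -C\le a_1\le-1,\qquad |a_l|\le C,\qquad \Big|\sum_la_l\mu_k(u_l)\Big|\le C\sigma b.
\end{equation}
For $q=1$, the bounds on the coefficients follow from $a_1=-\prod_{j=2}^mz_j/(z_j-z_1)$ and $|z_l-z_j|\ge z_j/2$ for $l\ne j$. The last sum is $\pm\tau^mz_1\cdots z_m$ times a divided difference of $\mu_k$ of order $m$, which is bounded by (D2). For $q\ge2$, we have $a_1=-1$, the coefficients on the stencil are $O(|z_1|)$, and the contrast annihilates polynomials of degree less than $m$. Subtracting the Taylor polynomial at $u_0$ bounds the last sum by $C\tau^m|z_1|$. This proves \eqref{contrast}. It follows that
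\begin{equation}\label{moment}
\|\Delta\|_r\le C\sqrt r\,(\sigma_k+\sigma b)\le C\sqrt r\,(s+b)\sqrt{v_k},\qquad r\ge1,
\end{equation}
and the factor $\sqrt r$ can be omitted under (D3).

Write $e_i=\widetilde e_i+\beta_i$ with $E\widetilde e_i=0$. The variables $e_0$ and $e_1$ are bounded and independent, and $|\beta_i|\le C\tau^m$ by (D2). In the expansion of $\Delta^2$ in the centered predictors, only the product of observations $0$ and $1$ can correlate with $\widetilde e_0\widetilde e_1$. Thus
\[
E(\Delta^2\widetilde e_0\widetilde e_1)=2a_1\kappa_k(u_0,y)\kappa_k(u_1,y).
\]
Next, $|E(\Delta^2\widetilde e_i)|\le CE|\Delta^2-(E\Delta)^2|\le C\sigma_k^2(1+b)$, and $E\Delta^2\le C\sigma_k^2(1+b)^2$. With \eqref{sb}, these give
\begin{equation}\label{mean}
\big|E(\Delta^2e_0e_1)-2a_1\kappa_k(u_0,y)\kappa_k(u_1,y)\big|\le C\sigma_k^2\tau .
\end{equation}
If $k\in\calI$, then $\Delta$ is independent of $(e_0,e_1)$. By \eqref{sb} and \eqref{moment},
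\begin{equation}\label{null}
|E(\Delta^2e_0e_1)|=|\beta_0\beta_1|\,E\Delta^2\le Cv_k\tau^2.
\end{equation}

The variable $e_i$ vanishes when all responses that it uses fall on the same side of $y$. So $\Pr(e_i\ne0)\le C\{V(u_0,y)+\tau\}\le CW$, where $W=W(u_0,y)\ge\rho$. We deduce that, for integers $r\ge2$,
\begin{equation}\label{bern}
E|\Delta^2e_0e_1/W|^r\le r!\,\{CM(s+b)^2v_k\}^r\rho^{2-r}.
\end{equation}
Under (D3) this is immediate from $\Pr(e_0e_1\ne0)\le CW^2$. Under (D3$'$), H\"older's inequality gives
\[
E\{|\Delta|^{2r}I(e_0e_1\ne0)\}\le\|\Delta\|_{4rM}^{2r}\,(CW^2)^{1-1/(2M)}.
\]
Then \eqref{bern} follows from \eqref{moment}, $r^r\le e^rr!$ and $W^{-1/M}\le\rho^{-1/M}\le e$.

\medskip
\noindent{\bf Step 2.} We bound the mean of $U_k$. Since $|u_1-u_0|\le\delta h$,
\[
|\kappa_k(u_0,y)\kappa_k(u_1,y)-\kappa_k^2(u_0,y)|\le(|\kappa_k|\,o_k)(u_0,y).
\]
Integrate \eqref{mean} using (i), and sum over the cells. Lemmas \ref{weights} and \ref{utility}, together with $\tau/\rho\le\delta\rho$, give
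\begin{equation}\label{EU}
N_1\sigma_k^2\{c\,\widetilde\omega_k-C\delta(\widetilde\omega_k+\rho)\}\le EU_k\le CN_1\sigma_k^2(\widetilde\omega_k+\delta\rho).
\end{equation}
For $k\in\calI$, \eqref{null} gives $|EU_k|\le C\delta\rho\,v_kN_1$.

\medskip
\noindent{\bf Step 3.} We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If independent variables satisfy $\sum_JE|\xi_J|^r\le r!\,va^{r-2}$ for all integers $r\ge2$, then $|\sum_J(\xi_J-E\xi_J)|\le C(\sqrt{vx}+ax)$ with probability at least $1-2e^{-x}$. We apply it with $x=2\log p$ to each class in (ii).

By \eqref{bern} and $(s+b)^{-2r}\le(s+b)^{-4}$, the summands of $U_k$ satisfy the hypothesis with $v=C(Mv_k)^2N_1$ and $a=CMv_k/\rho$. By Lemma \ref{volume} and \eqref{cond}, for large $K$,
\begin{equation}\label{dev}
|U_k-EU_k|\le CMv_k\big(\sqrt{N_1\log p}+\rho^{-1}\log p\big)\le\delta M\rho\,v_kN_1.
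\end{equation}

Now consider the usable cells with $b\le s$. Their number has mean of exact order $N_2$. The sum of $\Delta^2$ over them has mean between $c\sigma_k^2N_2$ and $Cs^2v_kN_2$, by $a_0=1$ and \eqref{moment}. In each such cell, $E|\Delta|^{2r}\le r!(Cs^2v_k)^r$. Bernstein's inequality bounds the deviation of the number by $\delta N_2$ and that of the sum by $\delta s^2v_kN_2$. For small $\delta$ it follows that
\begin{equation}\label{S}
cv_k\le S_k\le Cv_k.
\end{equation}
By a union bound, \eqref{dev} and \eqref{S} hold for all $k$ with probability at least $1-C/p\ge1-C/n$.

\medskip
\noindent{\bf Step 4.} Suppose that $\omega_k\ge M\rho$. For small $\delta$, Lemma \ref{utility}, \eqref{EU} and \eqref{dev} give $U_k\ge cM\rho\,\sigma_k^2N_1$. Hence $T_k\ge cM\rho N_1$.

If $k\in\calI$, then Steps 2 and 3 give $T_k\le C\delta M\rho N_1$. If $q\le3$, then $s=1$ and $v_k\ge\sigma_k^2$. In that case the upper bound in \eqref{EU} and Lemma \ref{utility} give the same conclusion for every $k$ with $\omega_k\le\delta M\rho$. Choosing $\delta$ with $C\delta<c$, and then $K\ge1/\delta$ large enough, completes the proof. \hfill$\square$

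\subsection*{Appendix C: Proof of Theorem \ref{critical}}

Here constants may also depend on $\rho$, so $\eta\asymp t^{1/m}$. For $t\ge1$ we have $N\asymp n$. For $t\le1$ we have $\Log(\eta/t)\asymp\Log(1/t)$, and \eqref{N} gives
\[
N/n\asymp\Psi(t):=t^a\Log^r(1/t).
\]
The pair $(a,r)$ equals $(1,m-1)$, $(q,0)$, $(4,1)$ and $(4+(q-4)/m,\,0)$ in the four cases. Put $x=\log p/n$. Then $t^*=n^{m/q}\sigma^*$ equals $\{x/\log^r(1/x)\}^{1/a}$, so $\Psi(t^*)\asymp x$.

For $\lambda,t\le1$ we have $\Psi(\lambda t)\le\lambda^a\Log^r(1/\lambda)\Psi(t)$. Consequently $N/\log p\to0$ if $\sigma/\sigma^*\to0$, and $N/\log p\to\infty$ if $\sigma/\sigma^*\to\infty$.

In the first case apply Theorem \ref{lower}, noting that $\log(p/d)\ge(\log p)/2$ and that (D3) implies (D3$'$). In the second case apply Theorem \ref{upper} at the fixed level $\rho'$ defined by $\rho'\Log(1/\rho')=\rho$, for which $N$ has the same order. \hfill$\square$

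\subsection*{Appendix D: Proof of Proposition \ref{csirs}}

Only the threshold $y=0$ contributes to $\widehat\omega_k$. It therefore suffices to compare the estimated squared correlations with $\xi_i=I(Y_i=0)$ at each design point $u_j$. Put $a_i=(u_i-u_j)/h$, and let $\widehat\var$ and $\widehat\cov$ denote kernel-weighted moments at $u_j$. Constants may depend on the kernel. The following bounds hold for all $j$ and $k$ simultaneously, with probability tending to one.

At least one half of the kernel lies inside $[0,1]$, and $nh/\log n\to\infty$. Bernstein's inequality, applied given $u_j$ to the kernel sums of $1$, $a_i$ and $a_i^2$, shows that the normalized weights are at most $C/(nh)$ and that $\widehat\var(a)\asymp1$. Put $\epsilon_n=\{\log p/(nh)\}^{1/2}=o(h)$. Hoeffding's inequality, applied given the design, yields
\[
\widehat\var(\xi)\asymp1,\qquad \widehat\cov(a,\xi)=\tfrac h2\,\widehat\var(a)+O(\epsilon_n)\asymp h.
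\]
Applied given the responses as well, it yields $\widehat\cov(\varepsilon_k,\xi)=O(\epsilon_n)$ for $k\ge2$. In contrast, $\widehat\cov(\varepsilon_1,\xi)=-3\,\widehat\var(\xi)+O(h)\le-c$.

The weighted correlation of $X_k$ with $\xi$ equals that of $a+(\sigma/h)\varepsilon_k$ with $\xi$. Its square, divided by the squared weighted correlation of $a$ with $\xi$, is
\[
\Big\{1+\frac\sigma h\,\frac{\widehat\cov(\varepsilon_k,\xi)}{\widehat\cov(a,\xi)}\Big\}^2\{1+O(\sigma/h)\}.
\]
Since $\sigma=o(h^2)$, this is at most $1-c\sigma/h^2$ for $k=1$, and it equals $1+o(\sigma/h^2)$ for $k\ge2$. Summing over $j$ proves the claim. \hfill$\square$

\section*{References}
\begin{description}
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\item Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\em ESAIM: Probability and Statistics}, 9:323--375.

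\item Boucheron, S., Lugosi, G., and Massart, P. (2013). {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\item Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\em Journal of the Royal Statistical Society: Series B}, 70(5):849--911.

\item Fan, J., Ma, Y., and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high dimensional varying coefficient models. {\em Journal of the American Statistical Association}, 109(507):1270--1284.

\item Gasser, T., Sroka, L., and Jennen-Steinmetz, C. (1986). Residual variance and residual pattern in nonlinear regression. {\em Biometrika}, 73(3):625--633.

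\item Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. {\em Theory of Probability and Its Applications}, 31(2):333--337.

\item Liu, J., Li, R., and Wu, R. (2014). Feature selection for varying coefficient models with ultrahigh dimensional covariates. {\em Journal of the American Statistical Association}, 109(505):266--274.

\item Neykov, M., Balakrishnan, S., and Wasserman, L. (2021). Minimax optimal conditional independence testing. {\em The Annals of Statistics}, 49(4):2151--2177.

\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. {\em The Annals of Statistics}, 48(3):1514--1538.

\item Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. {\em The Annals of Statistics}, 48(6):3589--3618.

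\item Wen, C., Pan, W., Huang, M., and Wang, X. (2018). Sure independence screening adjusted for confounding covariates with ultrahigh dimensional data. {\em Statistica Sinica}, 28:293--317.

\item Zhou, Y., Liu, J., Hao, Z., and Zhu, L. (2018). Model-free conditional feature screening with exposure variables. arXiv:1804.03637.

\item Zhu, L. P., Li, L., Li, R., and Zhu, L. X. (2011). Model-free feature screening for ultrahigh-dimensional data. {\em Journal of the American Statistical Association}, 106(496):1464--1475.
\end{description}

\end{document}
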